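\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ub}{\overline{\mathcal{U}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\avg}{avg}

\title[A Sharp Threshold for Floating Islands]{A Sharp Threshold for Floating Islands in Topology Optimization with Generalized Material Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gong and Ye proposed a power-mean material interpolation and observed that lowering its exponent $p\in[-1,1]$ gives better connected designs. We determine when minimizers of the filtered continuum problem are guaranteed to have no floating island, that is, no component of the support of the filtered density that misses the boundary. Consider heat transfer in dimension $d\ge2$ with conductivity ratio $K>1$, heat generation rates $0<q_1\le q_2$, and the whole boundary cooled. Islands are absent from all local minimizers, for all domains, volume fractions, perimeter weights and filter widths, if and only if
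\[
1-\frac{q_1}{q_2}\le\min\Big\{\frac{K^p-1}{dp},\ \frac{K-1}{K+d-1}\Big\}.
\]
This threshold is nondecreasing in $p$, and no increasing $C^1$ interpolation of the conductivity improves on $p=1$. With mixed boundary conditions, strict inequality excludes small islands away from the boundary. Isotropic compliant mechanisms admit no such threshold. For a narrow filter, any smooth interior shape with connected complement and volume below the bound is globally optimal, up to an arbitrarily thin layer and for all $p$ at once, under suitable input and output loads on a common part of the boundary.
\end{abstract}

\maketitle

\section{Introduction}

Topology optimization seeks the best arrangement of materials in a given domain, with no restriction on the number of holes or components \cite{Allaire,BS}. The problem is usually regularized by a perimeter penalty \cite{AB} or a convolution filter \cite{Bourdin}. Neither device requires the design to hold together. In practice, connectivity is imposed by additional constraints \cite{Liu}. Analytical work on the components of optimal designs, such as that of Larsen \cite{Larsen}, concerns their mutual distance rather than their attachment to the boundary.

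Recently, Gong and Ye \cite{GY} developed a penalty method for compliant mechanisms and for the heat transfer problem with design-dependent source treated in \cite{Chen}. They interpolate the two materials by a power mean with exponent $p$, called the generalized material interpolation function (GMIF). Their computed heat conductors have detached pieces at $p=1$ and become better connected as $p$ decreases. They propose $p$ as a control of connectivity, and they list a rigorous explanation of this effect as an open problem. We ask how far this observation can be strengthened to a theorem about minimizers.

The closest earlier results that we know come from electrostatics. Earnshaw \cite{Earnshaw} showed that fixed charges cannot levitate stably. Braunbek \cite{Braunbek} extended this to dielectric bodies, and Rahi, Kardar and Emig \cite{RKE} to fluctuating charges. These arguments determine the sign of the Laplacian of the energy with respect to a translation, and we borrow that idea. They require the applied potential to be harmonic near the body, which fails in the heat transfer problem. There the background generates heat, and a piece of the good conductor, which generates less, is drawn to a maximum of the temperature. Its higher conductivity pushes it away from that maximum. Deciding between these effects requires a sharp estimate for bodies of any shape and size. We obtain one by combining spherical means with the polarization principle of Hashin and Shtrikman \cite{HS}, used as in the trace bounds for polarization tensors \cite{Lipton}.

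Let $K=\kappa_1/\kappa_2>1$ be the conductivity ratio, let $\alpha=1-q_1/q_2\in[0,1)$ be the source contrast, and put
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\min\Big\{\frac{K^p-1}{dp},\ \frac{K-1}{K+d-1}\Big\},\qquad -1\le p\le1,
\end{equation}
where the first entry is $(\log K)/d$ at $p=0$. An island is a component of the support of the filtered density that does not reach $\partial\Omega$. We prove the following.
\begin{enumerate}
\item If $\alpha\le\Lambda(p)$ and the whole boundary is cooled, no local minimizer has an island. If $\alpha<\Lambda(p)$ and part of the boundary is insulated, islands at a given distance from the boundary have a minimal mass. This mass is independent of the filter width, the perimeter weight and the volume fraction (Theorem~\ref{thm:none}).
\item If $\alpha>\Lambda(p)$, then for suitable parameters a ball with cooled boundary has a binary local minimizer that is a single island. When $\alpha$ exceeds the first entry of \eqref{eq:Lambda}, the parameters can be chosen so that every global minimizer is an island. When $\alpha$ exceeds the second entry, islands occur for every increasing $C^1$ interpolation of the conductivity (Theorems~\ref{thm:faint} and~\ref{thm:round}).
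\item For isotropic compliant mechanisms with any stiffness ratio and a narrow filter, suitable loads force every global minimizer to consist of a prescribed number of islands of nearly prescribed shape. One pair of loads, acting on a common part of the boundary, works for all $p\in[-1,1]$ (Theorem~\ref{thm:mech}).
\end{enumerate}
Since $\Lambda$ is nondecreasing and $\Lambda(-1)<\Lambda(1)$, lowering $p$ can destroy the guarantee of attachment and can never create it. These results concern minimizers of the continuum problem. They do not contradict the experiments of \cite{GY}, which report the output of a descent method on a grid with a partly insulated boundary.

Section~\ref{sec:translation} states the heat transfer problem and derives a translation inequality. Section~\ref{sec:theory} establishes the threshold. Section~\ref{sec:mech} treats compliant mechanisms, and Section~\ref{sec:conclusion} lists what remains open.

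\section{A translation inequality for heat transfer problems}\label{sec:translation}

The argument has three steps:
\begin{enumerate}
\item replace an island by an equivalent heat source;
\item translate this source, correcting it linearly in the translation vector;
\item average the resulting upper bound over all directions.
\end{enumerate}

\subsection{Problem description}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ be nonempty and relatively open, and let $H^1_D(\Omega)$ consist of the $H^1$ functions that vanish on $\Gamma_D$. The materials have conductivities $\kappa_1>\kappa_2>0$ and heat generation rates $0<q_1\le q_2$. We normalize $\kappa_2=q_2=1$, which only rescales the perimeter weight below.

An \emph{interpolation law} is a strictly increasing $Y\in C^1([0,1])$ with $Y(0)=1$ and $Y(1)=K$. The GMIF is
\[
Y_p(t)=\big(1+(K^p-1)t\big)^{1/p},\qquad Y_0(t)=K^t .
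\]
For measurable $\theta:\Omega\to[0,1]$ set
\begin{equation}\label{eq:J}
J(\theta)=\max_{S\in H^1_D(\Omega)}\int_\Omega\big(2(1-\alpha\theta)S-Y(\theta)|\nabla S|^2\big)\,dx .
\end{equation}
The maximizer $T$ is the temperature, and $J(\theta)=\int_\Omega(1-\alpha\theta)T\,dx$.

Write $B_r$ for the open ball of radius $r$ about the origin. Fix a radial, radially nonincreasing kernel $G\in C_c^\infty(\R^d)$ with $\int G=1$ that is positive exactly on $B_1$. Put $G_\epsilon=\epsilon^{-d}G(\cdot/\epsilon)$ and $\chi^\epsilon=G_\epsilon*\chi$, where designs $\chi$ are extended by zero. For $\epsilon>0$, $\gamma\ge0$ and $\beta\in(0,1)$ we minimize
\begin{equation}\label{eq:F}
\F(\chi)=J(\chi^\epsilon)+\frac{\gamma}{\epsilon}P(\chi),\qquad
P(\chi)=\int_\Omega\chi\,(\omega-\chi^\epsilon)\,dx,\qquad \omega=G_\epsilon*\one_\Omega,
\end{equation}
over either of the sets
\[
\U=\Big\{\chi\in BV(\Omega;\{0,1\}):\int_\Omega\chi\le\beta|\Omega|\Big\},\qquad
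\Ub=\Big\{\chi\in L^\infty(\Omega;[0,1]):\int_\Omega\chi\le\beta|\Omega|\Big\}.
\]
On $\U$, the functional $P$ is the nonlocal perimeter $\frac12\int_\Omega\int_\Omega G_\epsilon(x-y)|\chi(x)-\chi(y)|\,dx\,dy$. All proofs also apply to $\omega=1$, which corresponds to integrating over $\R^d\times\R^d$.

\begin{remark}
Minimizing the penalized heat functional of \cite[Section 4]{GY} over the temperature gives $\frac{\lambda}{\lambda+2}J$ plus the perimeter term. The penalty parameter $\lambda$ is therefore absorbed in $\gamma$. We evaluate the coefficients at $\chi^\epsilon$, as in \cite[Section 2]{GY}. Without the filter, $p$ has no effect on a binary design.
\end{remark}

If $\chi_n\to\chi$ weak-$*$, then $\chi_n^\epsilon\to\chi^\epsilon$ uniformly and the temperatures converge in $H^1$. Hence $\F$ is weak-$*$ continuous. Since $\U$ is weak-$*$ dense in the compact set $\Ub$, we have $\inf_\U\F=\min_{\Ub}\F$. The minimizers over $\Ub$ are thus the weak-$*$ limits of minimizing sequences in $\U$, and they include all minimizers over $\U$.

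The set $\supp\chi^\epsilon=\supp\chi+\overline{B_\epsilon}$ has finitely many connected components, because each contains a ball of radius $\epsilon$.

\begin{definition}
A \emph{local minimizer} minimizes $\F$ in an $L^1$-neighborhood of itself, either in $\U$ or in $\Ub$. An \emph{island} of $\chi$ is a connected component $I$ of $\supp\chi^\epsilon$ with $I\subset\Omega$. Its \emph{mass} is $\int_I\chi^\epsilon\,dx=\int_I\chi\,dx$.
\end{definition}

\subsection{Mathematical tools}
We first record the optimality condition. Differentiating \eqref{eq:F} along a segment of $[0,1]$-valued designs gives $\F'(\chi)\varphi=-\int_\Omega\Psi[\chi]\varphi\,dx$, where
\begin{equation}\label{eq:Psi}
\Psi[\chi]=G_\epsilon*\Big(\one_\Omega\big(Y'(\chi^\epsilon)|\nabla T|^2+2\alpha T\big)\Big)+\frac\gamma\epsilon(2\chi^\epsilon-\omega).
\end{equation}
This function is smooth. For fixed $\epsilon$, the map $\chi\mapsto\Psi[\chi]$ is continuous from the weak-$*$ topology to $C^2(\R^d)$.

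\begin{lemma}\label{lem:opt}
Let $W\subset\Omega$ be open. Suppose that $\chi$ minimizes $\F$ subject to $0\le\chi\le\one_W$ and either $\int\chi=m$ or $\int\chi\le m$. Then there is $c\in\R$ such that, almost everywhere in $W$, $\chi=1$ where $\Psi[\chi]>c$ and $\chi=0$ where $\Psi[\chi]<c$. For the inequality constraint, $c\ge0$, and $c=0$ if $\int\chi<m$.
\end{lemma}

\begin{proof}
The constraint set is convex, so $\chi$ maximizes the linear functional $\chi'\mapsto\int\Psi[\chi]\chi'$ on it. The claim is the bathtub principle.
\end{proof}

Let $\Phi$ be the fundamental solution of $-\Delta$. For compactly supported $\nu,\nu'\in H^{-1}(\R^d)$ put $[\nu,\nu']=\langle\nu,\Phi*\nu'\rangle$. This form is symmetric and translation invariant, and $\sum_i[\partial_if,\partial_if]=\int f^2$ for compactly supported $f\in L^2$. If $\langle\nu,1\rangle=0$, then $\phi=\Phi*\nu$ tends to zero at infinity, $[\nu,\nu]=\int_{\R^d}|\nabla\phi|^2$, and
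\begin{equation}\label{eq:free}
2\langle\nu,S\rangle-\int_{\R^d}|\nabla S|^2=[\nu,\nu]-\int_{\R^d}|\nabla(S-\phi)|^2\qquad\text{whenever }\nabla S\in L^2(\R^d).
\end{equation}

We also use three published results.

\begin{lemma}[Meyers \cite{Meyers}]\label{lem:meyers}
There is $t=t(d,K)>2$ with the following property. If $1\le k\le K$, $|q|\le1$ and $-\dv(k\nabla T)=q$ in $\Omega$, then $\|\nabla T\|_{L^t(\Omega')}\le C(1+\|T\|_{H^1(\Omega)})$ for each $\Omega'\Subset\Omega$, with $C=C(\Omega',\Omega,K)$.
\end{lemma}

\begin{lemma}[Riesz; Burchard \cite{Burchard}]\label{lem:riesz}
For nonnegative $f,g,h$ with symmetric decreasing rearrangements $f^\sharp,g^\sharp,h^\sharp$, one has $\int f\,(g*h)\le\int f^\sharp(g^\sharp*h^\sharp)$. Suppose that $f,g,h$ are indicator functions and that the radii of their rearrangements satisfy the strict triangle inequalities. Then equality holds only if the three sets are homothetic ellipsoids, up to null sets.
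\end{lemma}

\begin{lemma}[see \cite{AM}]\label{lem:ucp}
Consider the isotropic Lam\'e system with smooth, positive definite elasticity tensor in a connected open set. A solution that vanishes on a ball vanishes identically.
\end{lemma}

\subsection{Derivation of the inequality}
Write $\theta=\theta_I+\theta_R$, where $\theta_I$ is supported in a compact set $I\subset\Omega$ and $\theta_R$ vanishes in an open neighborhood $N\subset\Omega$ of $I$. Put $b=Y(\theta_I)-1$, so that $Y(\theta)=Y(\theta_R)+b$. Define a Hilbert norm on the dual of $H^1_D(\Omega)$ by
\[
\|\nu\|_R^2=\max_{S\in H^1_D(\Omega)}\Big(2\langle\nu,S\rangle-\int_\Omega Y(\theta_R)|\nabla S|^2\Big).
\]
The polarization principle reads
\begin{equation}\label{eq:pol}
J(\theta)=\min_\xi\Big(\int\frac{|\xi|^2}{b}+\|1-\alpha\theta+\dv\xi\|_R^2\Big),
\end{equation}
where the vector field $\xi$ vanishes on $\{b=0\}$. Indeed, $-b|\nabla S|^2\le|\xi|^2/b-2\xi\cdot\nabla S$ gives ``$\le$''. For $\xi=b\nabla T$, the maximum defining the norm is attained at $S=T$, and equality holds.

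The relevant material quantity is the Clausius--Mossotti factor
\[
F(t)=\frac{Y(t)-1}{Y(t)+d-1}.
\]
We write $\avg_{|a|=r}$ for the mean over the sphere of radius $r$.

\begin{lemma}\label{lem:translation}
Suppose $m=\int\theta_I>0$, and let $\theta_a=\theta_I(\cdot-a)+\theta_R$. For all small $r>0$,
\begin{equation}\label{eq:translation}
\avg_{|a|=r}J(\theta_a)-J(\theta)\le\frac{r^2}{d}\int\big(\alpha\theta_I-F(\theta_I)\big)\,dx+\mathcal E(r),
\end{equation}
where the remainder has the following properties.
\begin{enumerate}
\item If $\Gamma_D=\partial\Omega$, then $\mathcal E(r)<0$.
\item For any $\Gamma_D$, if $\dist(I,\partial\Omega)\ge\delta>0$, then $\mathcal E(r)\le Cr^2m^{1+s}$, with $s=s(d,K)>0$ and $C=C(\Omega,\Gamma_D,Y,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $r$ so small that $I+\overline{B_r}\subset N$. Set
\[
\xi=b\nabla T,\qquad f=F(\theta_I)=\frac{b}{b+d},\qquad \mu=-\alpha\theta_I+\dv\xi,
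\]
and
\[
\mu_a=(\mu-a\cdot\nabla f)(\cdot-a),\qquad \nu_a=\mu_a-\mu .
\]
Then $\langle\mu,1\rangle=-\alpha m$. For $\varphi$ smooth near $I+\overline{B_r}$,
\begin{equation}\label{eq:nu}
\langle\nu_a,\varphi\rangle=\langle\mu,\varphi(\cdot+a)-\varphi\rangle+\int f(x)\,a\cdot\nabla\varphi(x+a)\,dx .
\end{equation}
In particular $\langle\nu_a,1\rangle=0$. Using the trial field $(\xi-fa)(\cdot-a)$ in \eqref{eq:pol} for $\theta_a$, we obtain
\begin{equation}\label{eq:trial}
J(\theta_a)-J(\theta)\le\int\frac{|\xi-fa|^2-|\xi|^2}{b}+2\langle\nu_a,T\rangle+\|\nu_a\|_R^2 .
\end{equation}

In $N$ we have $-\Delta T=1+\mu$. Thus $T=\Phi*\mu+h$, where $h$ is smooth in $N$ and $-\Delta h=1$. Put $\kappa(a)=\|\nu_a\|_R^2-[\nu_a,\nu_a]$. Since $2[\nu_a,\mu]+[\nu_a,\nu_a]=[\mu_a,\mu_a]-[\mu,\mu]$, the right side of \eqref{eq:trial} equals
\[
\int\frac{|\xi-fa|^2-|\xi|^2}{b}+\big([\mu_a,\mu_a]-[\mu,\mu]\big)+2\langle\nu_a,h\rangle+\kappa(a).
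\]
We average these terms over $|a|=r$. The first gives $r^2\int f^2/b$. By translation invariance, the second equals $-2[\mu,a\cdot\nabla f]+[a\cdot\nabla f,a\cdot\nabla f]$, whose mean is $\frac{r^2}{d}\int f^2$. For $x$ near $I$, the mean value property and its derivative in $r$ give
\[
\avg_{|a|=r}h(x+a)=h(x)-\frac{r^2}{2d},\qquad \avg_{|a|=r}a\cdot\nabla h(x+a)=-\frac{r^2}{d}.
\]
By \eqref{eq:nu}, the third term therefore has mean $\frac{r^2}{d}(\alpha m-2\int f)$. Since $f^2(d/b+1)-2f=-f$, we obtain \eqref{eq:translation} with $\mathcal E(r)=\avg_{|a|=r}\kappa(a)$. To estimate this remainder, let $\phi_a=\Phi*\nu_a$.

\emph{Proof of (1).} Extend $S\in H^1_0(\Omega)$ by zero. From $Y(\theta_R)\ge1$ and \eqref{eq:free},
\[
\kappa(a)\le-\int_{\R^d\setminus\Omega}|\nabla\phi_a|^2\le0 .
\]
If $\kappa(a)=0$, then $\phi_a$ has compact support, so $\nu_a=-\Delta\phi_a$ annihilates harmonic polynomials. However, \eqref{eq:nu} gives
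\[
\langle\nu_a,x_1\rangle=a_1\Big(\int f-\alpha m\Big),\qquad
\langle\nu_a+\nu_{-a},x_1x_2\rangle=2a_1a_2\Big(2\int f-\alpha m\Big).
\]
As $\int f>0$, these cannot both vanish when $a_1a_2\ne0$. Hence $\kappa(a)+\kappa(-a)<0$ for almost every $a$ on the sphere.

\emph{Proof of (2).} Let $r\le\delta/2$. The function $\phi_a$ is harmonic near $\partial\Omega$. For $S=\phi_a+Z\in H^1(\Omega)$, Green's formula gives
\[
2\langle\nu_a,S\rangle-\int_\Omega|\nabla S|^2=\int_\Omega|\nabla\phi_a|^2-\int_\Omega|\nabla Z|^2-2\int_{\partial\Omega}(\phi_a+Z)\,\partial_n\phi_a .
\]
Because $\int_{\partial\Omega}\partial_n\phi_a=0$, we may subtract the mean of $Z$ in the last integral. The trace, Poincar\'e and Young inequalities then yield
\[
\kappa(a)\le C\sup_{\partial\Omega}\big(|\phi_a|+|\nabla\phi_a|\big)^2\le Cr^2\big(m+\|\xi\|_{L^1}\big)^2 .
\]
The second inequality follows from \eqref{eq:nu}, applied to $\Phi(y-\cdot)$ and its first derivatives for $y\in\partial\Omega$, together with $f\le b\le C\theta_I$. Finally, $\|T\|_{H^1}\le C$, so Lemma~\ref{lem:meyers} and H\"older's inequality give
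\[
\|\xi\|_{L^1}^2\le\int b\int b|\nabla T|^2\le Cm\cdot m^{s},\qquad s=1-2/t .
\]
Since $m\le|\Omega|$, also $m^2\le Cm^{1+s}$, and (2) follows.
\end{proof}

\section{Theoretical analysis of connectivity}\label{sec:theory}

We first apply Lemma~\ref{lem:translation} to exclude islands. We then construct two kinds of optimal islands, one for each entry of \eqref{eq:Lambda}.

\subsection{Absence of islands below the threshold}

\begin{lemma}\label{lem:Lambda}
For $Y=Y_p$ with $p\in[-1,1]$, one has $F(t)\ge\Lambda(p)\,t$ on $[0,1]$. The function $\Lambda$ is nondecreasing, and
\[
\Lambda(-1)=\frac{K-1}{dK}<\frac{K-1}{K+d-1}=\Lambda(1).
\]
\end{lemma}

\begin{proof}
Let $c_p=\int_1^Ky^{p-1}dy$, which is increasing in $p$. Then $Y_p'=c_pY_p^{1-p}$, and $\Lambda(p)=\min\{F'(0),F(1)\}$ with $F'(0)=c_p/d$. This gives the monotonicity and the two values. Moreover,
\[
F'=\frac{d\,c_p\,Y_p^{1-p}}{(Y_p+d-1)^2},
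\]
so $F''$ has the sign of the nonincreasing function $(1-p)(d-1)-(1+p)Y_p$. Hence $F$ is convex on $[0,t_0]$ and concave on $[t_0,1]$ for some $t_0\in[0,1]$. On the first interval, $F(t)\ge F'(0)t\ge\Lambda(p)t$. On the second, $F(t)-\Lambda(p)t$ is concave and nonnegative at both ends.
\end{proof}

\begin{theorem}\label{thm:none}
Let $Y=Y_p$ with $p\in[-1,1]$, and let $\chi$ be a local minimizer for some $\epsilon>0$, $\gamma\ge0$ and $\beta\in(0,1)$.
\begin{enumerate}
\item If $\alpha\le\Lambda(p)$ and $\Gamma_D=\partial\Omega$, then $\chi$ has no island.
\item If $\alpha<\Lambda(p)$ and $\Gamma_D$ is arbitrary, then every island at distance at least $\delta>0$ from $\partial\Omega$ has mass at least $c\,(\Lambda(p)-\alpha)^{1/s}$. Here $s=s(d,K)>0$, and $c>0$ depends only on $\Omega$, $\Gamma_D$, $K$, $p$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I$ be an island of mass $m$, and put $\chi_I=\chi\one_I$ and $\chi_R=\chi-\chi_I$. The compact sets $\supp\chi_I+\overline{B_\epsilon}=I$ and $\supp\chi_R+\overline{B_\epsilon}$ are disjoint. So $\supp\chi_I$ has distance greater than $2\epsilon$ from $\supp\chi_R$, and greater than $\epsilon$ from $\partial\Omega$.

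For small $a$, the design $\chi_a=\chi_I(\cdot-a)+\chi_R$ is therefore admissible and satisfies $P(\chi_a)=P(\chi)$. Since $\chi_a\to\chi$ in $L^1$ as $a\to0$, local minimality gives $J(\chi_a^\epsilon)\ge J(\chi^\epsilon)$. Lemmas~\ref{lem:translation} and~\ref{lem:Lambda}, with $\theta_I=\chi_I^\epsilon$, now show that
\[
0\le-\frac{r^2}{d}\big(\Lambda(p)-\alpha\big)m+\mathcal E(r).
\]
In case (1) this is impossible. In case (2) it gives $\Lambda(p)-\alpha\le dCm^s$.
\end{proof}

In case (2), the number of islands at distance at least $\delta$ from the boundary is thus bounded independently of $\epsilon$, $\gamma$ and $\beta$.

\begin{remark}
Lemma~\ref{lem:translation} assumes no regularity, so it also applies to the sharp-interface functional $J(\chi)+\gamma\|\chi\|_{TV}$ on $\U$. If $\Gamma_D=\partial\Omega$ and $\alpha\le\Lambda(1)$, every component of the support of an $L^1$-local minimizer meets $\partial\Omega$. Indeed, a component of the compact set $\supp\chi$ that misses $\partial\Omega$ lies in a relatively open and closed subset $I$ that misses $\partial\Omega$. We translate $\chi\one_I$ and use $F(\chi)=\Lambda(1)\chi$.
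\end{remark}

\subsection{Islands above the threshold}
In this subsection $\Omega=B_1$, $\Gamma_D=\partial\Omega$, and $Y$ is any interpolation law. The empty design has temperature $T_0=(1-|x|^2)/(2d)$. We put
\begin{equation}\label{eq:S0}
S_0=Y'(0)|\nabla T_0|^2+2\alpha T_0=\frac\alpha d-k|x|^2,\qquad k=\frac1d\Big(\alpha-\frac{Y'(0)}{d}\Big),
\end{equation}
and note that $S_0\ge0$ in $\Omega$. In the first example, the body is much smaller than the filter width.

\begin{theorem}\label{thm:faint}
Suppose $\alpha>Y'(0)/d$, $0<\epsilon\le1/4$ and $0\le\gamma\le k\epsilon/8$. For all small $\beta$, the functional $\F$ attains its minimum on $\U$. Every global minimizer, in $\U$ or in $\Ub$, is the indicator function of a convex body, and its filtered support is a single island contained in $B_{1/2}$.
\end{theorem}

\begin{proof}
Here $0<k\le\alpha/d$. On $B_{3/4}$ we have $\Psi[0](x)=M-k|x|^2$, where
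\[
M=\frac\alpha d-k\epsilon^2\int G(z)|z|^2dz-\frac\gamma\epsilon\ \ge\ \frac\alpha d-\frac{3k}{16}>0 .
\]
On $\Omega\setminus B_{3/4}$ we have $\Psi[0]\le\sup_{\Omega\setminus B_{1/2}}S_0=\alpha/d-k/4<M$.

Let $\chi_\beta$ be any minimizer over $\Ub$, with multiplier $c_\beta$ from Lemma~\ref{lem:opt}. As $\beta\to0$ we have $\chi_\beta\to0$ in $L^1$, so $\Psi[\chi_\beta]\to\Psi[0]$ in $C^2$. The set $\Omega\cap\{\Psi[\chi_\beta]>c_\beta\}$ has measure at most $\beta|\Omega|$, whence $\liminf c_\beta\ge M>0$. Consequently the volume constraint is active, and the set $E_\beta=\Omega\cap\{\Psi[\chi_\beta]\ge c_\beta\}$ has positive measure and shrinks to the origin.

On $B_{1/4}$ the function $\Psi[\chi_\beta]$ is strictly concave for small $\beta$, so its level sets there are null. Hence $\chi_\beta=\one_{E_\beta}$ with $E_\beta\subset B_{1/4}$ convex. In particular $\chi_\beta\in\U$.
\end{proof}

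In the second example, the body is much larger than the filter width, and the interpolation law becomes irrelevant.

\begin{theorem}\label{thm:round}
Suppose $\alpha>\frac{K-1}{K+d-1}$. Then there are arbitrarily small $\epsilon,\gamma,\beta>0$ and a design $\chi\in\U$ that is a local minimizer in both $\U$ and $\Ub$, and whose filtered support is a single island contained in $B_{1/2}$.
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Fix $A>4\sup_\Omega S_0$. For $0<\eta<1/4$ let $\theta_*=G_\eta*\one_{B_1}$ and $b_*=Y(\theta_*)-1$. The function $\theta_*$ is radial and nonincreasing. Its radial derivative on $\partial B_1$ is negative, because $\partial_1\theta_*(e_1)=-\int_{\partial B_1}G_\eta(e_1-y)y_1\,ds<0$. Its value $t_*$ on $\partial B_1$ tends to $1/2$ as $\eta\to0$.

Let $\Lambda_1=\frac{K-1}{K+d-1}$, and for $v\in\R^d$ set $z_v(x)=-\Lambda_1(v\cdot x)\min\{1,|x|^{-d}\}$. By symmetry,
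\[
\int_{\R^d}\big(b_*|v+\nabla z_v|^2+|\nabla z_v|^2\big)=M_\eta|v|^2
\]
for a constant $M_\eta$. As $\eta\to0$,
\[
M_\eta\to|B_1|\big((K-1)(1-\Lambda_1)^2+d\Lambda_1^2\big)=d\Lambda_1|B_1| .
\]
We fix $\eta$ so small that
\begin{equation}\label{eq:eta}
M_\eta<d\alpha|B_1|,\qquad c_*:=\frac\alpha d+A(2t_*-1)>0 .
\end{equation}
For small $\rho>0$ we take $\epsilon=\eta\rho$, $\gamma=A\epsilon$ and $\beta=\rho^d$. We first minimize among designs $\chi=\zeta(\cdot/\rho)$ with $\zeta$ in the weak-$*$ compact set
\[
\mathcal K=\Big\{\zeta:\ 0\le\zeta\le\one_{B_2},\ \int\zeta=|B_1|\Big\}.
\]

\emph{Step 2: expansion of $J$.} For $\zeta\in\mathcal K$ put $\theta=G_\eta*\zeta$, $b=Y(\theta)-1$ and
\begin{equation}\label{eq:Jhat}
\hat J(\zeta)=\min_\xi\Big(\int\frac{|\xi|^2}{b}+[\mu,\mu]-\frac1d\langle\mu,|x|^2\rangle\Big),\qquad \mu=-\alpha\theta+\dv\xi .
\end{equation}
Since $[\dv\xi,\dv\xi]\ge0$, the expression being minimized is at least $\frac12\int|\xi|^2/b-C$, uniformly on $\mathcal K$. The substitution $\xi=\sqrt b\,\tilde\xi$ then shows that $\hat J$ is weak-$*$ continuous. We claim that
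\begin{equation}\label{eq:expansion}
J(\chi^\epsilon)=C_\rho+\rho^{d+2}\big(\hat J(\zeta)+o(1)\big)\qquad\text{uniformly on $\mathcal K$ as }\rho\to0,
\end{equation}
where $C_\rho$ does not depend on $\zeta$.

To see this, apply \eqref{eq:pol} with $\theta_R=0$ and fields $\rho\,\xi(\cdot/\rho)$. The first term becomes $\rho^{d+2}\int|\xi|^2/b$. Write the Green function of the ball as $\Phi(x-y)+H(x,y)$, with $H$ smooth near $(0,0)$, and let $\mu_\rho=\mu(\cdot/\rho)$. Then
\[
\|1+\mu_\rho\|_R^2=J(0)+2\langle\mu_\rho,T_0\rangle+[\mu_\rho,\mu_\rho]+\langle\mu_\rho\otimes\mu_\rho,H\rangle .
\]
The total mass $\langle\mu,1\rangle=-\alpha|B_1|$ is fixed. Up to constants independent of $\zeta$ and $\xi$, the last three terms are therefore
\[
-\frac{\rho^{d+2}}{d}\langle\mu,|x|^2\rangle,\qquad \rho^{d+2}[\mu,\mu],\qquad O(\rho^{2d+1})\big(1+\|\xi\|_{L^2}^2\big).
\]
Since $2d+1>d+2$, the uniform coercivity gives \eqref{eq:expansion}.

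\emph{Step 3: the centered ball is the best ball.} Let $0<|a|\le1$. After a change of variables, $\hat J(\one_{a+B_1})$ is given by \eqref{eq:Jhat} with $\theta=\theta_*$ and with $|x+a|^2$ in place of $|x|^2$. This adds $\frac2d\,a\cdot\int\xi+\frac\alpha d|B_1||a|^2$ to the expression being minimized. The minimizer $\xi_0$ for $a=0$ is unique, hence odd, so $\int\xi_0=0$. Writing $\xi=\xi_0+\xi_1$, we get
\[
\hat J(\one_{a+B_1})-\hat J(\one_{B_1})=\frac\alpha d|B_1||a|^2+\min_{\xi_1}\Big(\int\frac{|\xi_1|^2}{b_*}+[\dv\xi_1,\dv\xi_1]+\frac2d\,a\cdot\int\xi_1\Big).
\]
Let $v=a/d$. By \eqref{eq:free}, $[\dv\xi_1,\dv\xi_1]\ge2\int\xi_1\cdot\nabla z_v-\int|\nabla z_v|^2$. Completing the square, we find that the minimum is at least $-M_\eta|v|^2$. By \eqref{eq:eta},
\begin{equation}\label{eq:center}
\hat J(\one_{a+B_1})>\hat J(\one_{B_1}).
\end{equation}

\emph{Step 4: convergence of the constrained minimizers.} Put $\Pi(\zeta)=\int\zeta\,(G_\eta*\zeta)$, so that $\frac\gamma\epsilon P(\chi)=A\rho^d(|B_1|-\Pi(\zeta))$. Lemma~\ref{lem:riesz} and the bathtub principle give
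\[
\Pi(\zeta)\le\Pi(\zeta^\sharp)\le\int_{B_1}G_\eta*\zeta^\sharp=\int\zeta^\sharp\theta_*\le\Pi(\one_{B_1}).
\]
Suppose equality holds throughout. The last inequality forces $\zeta^\sharp=\one_{B_1}$, so $\zeta=\one_E$ for some set $E$. Decomposing $G_\eta$ into its superlevel sets, we obtain equality in Lemma~\ref{lem:riesz} for $E$, $E$ and a ball of radius in $(0,\eta]$. Hence $E$ is a unit ball.

Let $\chi_\rho=\zeta_\rho(\cdot/\rho)$ minimize $\F$ subject to $\zeta_\rho\in\mathcal K$. Comparison with $\one_{B_\rho}$ and \eqref{eq:expansion} yield
\[
A\big(\Pi(\one_{B_1})-\Pi(\zeta_\rho)\big)+\rho^2\big(\hat J(\zeta_\rho)-\hat J(\one_{B_1})\big)\le o(\rho^2).
\]
The first term is nonnegative and $\hat J$ is bounded. So every weak-$*$ limit point $\zeta$ is the indicator function of a unit ball in $B_2$ and satisfies $\hat J(\zeta)\le\hat J(\one_{B_1})$. By \eqref{eq:center}, $\zeta_\rho\to\one_{B_1}$ weak-$*$.

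\emph{Step 5: $\chi_\rho$ is binary.} Let $T=T_0+z$ be the temperature of $\chi_\rho$. On $\supp\chi_\rho^\epsilon\subset B_{3\rho}$ we have $|\nabla T_0|\le C\rho$. Testing the equation for $z$ with $z$, and using the H\"older and Sobolev inequalities, we find
\[
\|\nabla z\|_{L^2}^2\le C\rho^{d/2}\big(\|z\|_{L^2(B_{3\rho})}+\rho\|\nabla z\|_{L^2}\big)=o(\rho^{d/2})\|\nabla z\|_{L^2}.
\]
Thus $\|z\|_{H^1}=o(\rho^{d/2})$. It follows that $Y'(\chi_\rho^\epsilon)|\nabla T|^2+2\alpha T-S_0$ has $L^1$ norm $o(\rho^d)$ on $\Omega\cap(x+B_\epsilon)$, uniformly in $x$. By \eqref{eq:Psi},
\begin{equation}\label{eq:Psirho}
\Psi[\chi_\rho]=G_\epsilon*(\one_\Omega S_0)+A(2\chi_\rho^\epsilon-\omega)+R_\rho,\qquad \|R_\rho\|_\infty+\rho\|\nabla R_\rho\|_\infty\to0 .
\end{equation}
In particular $\Psi[\chi_\rho](\rho\,\cdot)\to\alpha/d+A(2\theta_*-1)$ in $C^1(\overline{B_2})$. The limit exceeds $c_*$ in $B_1$, is less than $c_*$ outside $\overline{B_1}$, and has negative radial derivative on $\partial B_1$.

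Apply Lemma~\ref{lem:opt} with $W=B_{2\rho}$. The constraint $\int\zeta_\rho=|B_1|$ forces the multiplier $c_\rho$ to converge to $c_*$. For small $\rho$, the set $B_{2\rho}\cap\{\Psi[\chi_\rho]=c_\rho\}$ is then a smooth radial graph at distance $o(\rho)$ from $\partial B_\rho$, and $\chi_\rho$ is the indicator function of its interior. So $\chi_\rho\in\U$, and $\supp\chi_\rho^\epsilon$ is a single island inside $B_{2\rho}$.

\emph{Step 6: local minimality.} For small $\epsilon$ we have $\omega\ge1/4$ on $\overline\Omega$. By \eqref{eq:Psirho} and the choice of $A$, $\Psi[\chi_\rho]<0$ on $\overline\Omega\setminus B_{2\rho}$ for small $\rho$. Fix such a $\rho$, with $c_\rho>0$. The set
\[
Z=B_{2\rho}\cap\{c_\rho/2<\Psi[\chi_\rho]<c_\rho\}
\]
has positive measure, and $\chi_\rho=0$ on it. By continuity, all designs in an $L^1$-neighborhood of $\chi_\rho$ satisfy $\Psi<0$ on $\Omega\setminus B_{2\rho}$ and $\Psi>0$ on $Z$.

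Let $\chi\in\Ub$ be sufficiently close to $\chi_\rho$ in $L^1$, and put $\chi'=\chi\one_{B_{2\rho}}$. Choose $\tau\in[0,1]$ so that $\chi''=\chi'+\tau(1-\chi')\one_Z$ has integral $|B_\rho|$. The segments from $\chi$ to $\chi'$ and from $\chi'$ to $\chi''$ lie in the neighborhood above. The first removes material where $\Psi<0$, and the second adds material where $\Psi>0$. Since $\chi''(\rho\,\cdot)\in\mathcal K$, we conclude that
\[
\F(\chi)\ge\F(\chi')\ge\F(\chi'')\ge\F(\chi_\rho).\qedhere
\]
\end{proof}

\subsection{Threshold characterization}

\begin{theorem}\label{thm:sharp}
Fix $d\ge2$, $K>1$, $\alpha\in[0,1)$, the kernel $G$, and $Y=Y_p$ with $p\in[-1,1]$. The following are equivalent.
\begin{enumerate}
\item For every bounded Lipschitz domain with $\Gamma_D=\partial\Omega$, and all $\epsilon>0$, $\gamma\ge0$ and $\beta\in(0,1)$, no local minimizer has an island.
\item $\alpha\le\Lambda(p)$.
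\end{enumerate}
If $\alpha>\Lambda(1)$, then \textup{(1)} fails for every interpolation law.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:none} shows that (2) implies (1). If (2) fails, then $\alpha>Y_p'(0)/d$ or $\alpha>\Lambda(1)$, and Theorem~\ref{thm:faint} or Theorem~\ref{thm:round} applies. The latter also gives the last assertion.
\end{proof}

When the first entry of \eqref{eq:Lambda} is the smaller one, as it is for $p=-1$, the threshold is sharp even for global minimizers. The islands of both examples have arbitrarily small mass, so the conclusion of Theorem~\ref{thm:none}(2) also fails for $\alpha>\Lambda(p)$.

The heat transfer experiments of \cite{GY} use $d=2$, $K=10$ and $\alpha=0.99$. Here $9/20\le\Lambda(p)\le9/11$. In a disc with cooled boundary, these materials therefore admit locally optimal islands for every $p\in[-1,1]$. They admit globally optimal islands for $p\le-1/5$, since $Y_{-1/5}'(0)/2<0.93$.

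The direction of the effect is visible for $K=10$ and $\alpha=1/2$. Take the disc and the parameters given by Theorem~\ref{thm:faint} for $p=-1$. Then every global minimizer is a floating island at $p=-1$, whereas with the same parameters no local minimizer has an island at $p=1$.

\section{Islands for compliant mechanism problems}\label{sec:mech}

We now show that no condition on the stiffness ratio or on $p$ excludes islands for all loads.

\subsection{Problem description}
Let $E_0$ be a constant, isotropic, positive definite elasticity tensor. Write $e(w)$ for the strain and $|e|^2=E_0e:e$. The stiffness is $Y_p(\chi^\epsilon)E_0$, where $E_{\min}=1$ and $E_{\max}=K>1$. Fix a nonempty relatively open set $\Gamma_0\subset\partial\Omega\setminus\overline{\Gamma_D}$.

For a traction $q\in L^2(\Gamma_0)^d$, let $w_q[\chi]\in H^1_D(\Omega)^d$ be the displacement and let $C_q(\chi)=\int_{\Gamma_0}q\cdot w_q[\chi]\,ds$ be the compliance. Minimizing the penalized functional of \cite[Section 2]{GY} over the stresses, with $\lambda>1/2$, leaves
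\[
\mathcal G(\chi)=\int_{\Gamma_0}q_{\rm out}\cdot w_{q_{\rm in}}[\chi]\,ds+\frac\gamma\epsilon P(\chi).
\]
We take $q_{\rm in}=q_++q_-$ and $q_{\rm out}=q_+-q_-$. By reciprocity, $\mathcal G=C_{q_+}-C_{q_-}+\frac\gamma\epsilon P$. As before, $\inf_\U\mathcal G=\min_{\Ub}\mathcal G$, and Lemma~\ref{lem:opt} holds for $\mathcal G$ with
\begin{equation}\label{eq:Psimech}
\Psi=\Sigma_{q_+}-\Sigma_{q_-}+\frac\gamma\epsilon(2\chi^\epsilon-\omega),\qquad
\Sigma_q=G_\epsilon*\big(\one_\Omega Y_p'(\chi^\epsilon)\,|e(w_q[\chi])|^2\big).
\end{equation}
For fixed loads, these quantities are jointly continuous in $p\in[-1,1]$ and in $\chi\in\Ub$ with the weak-$*$ topology. Also, $Y_p'$ lies between two positive constants independent of $p$.

The loads will come from Runge approximation, in the manner of the localized potentials used in inverse problems \cite{Gebauer,EH}. We include the classical duality proof, which goes back to Lax \cite{Lax}.

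\begin{lemma}\label{lem:runge}
Let $Q\subset\Omega$ be the closure of a smooth open set $O$, with $\Omega\setminus Q$ connected. Let $w\in H^1(O)^d$ solve $\dv E_0e(w)=0$ in $O$. Then $e(w)$ lies in the $L^2(Q)$-closure of $\{e(w_q[0]):q\in L^2(\Gamma_0)^d\}$.
\end{lemma}

\begin{proof}
Let $\tau$ be a symmetric $L^2$ field with $\int_QE_0\tau:e(w_q[0])=0$ for all $q$. Define $\varphi\in H^1_D(\Omega)^d$ by
\[
\int_\Omega E_0e(\varphi):e(\psi)=\int_QE_0\tau:e(\psi)\qquad\text{for all }\psi\in H^1_D(\Omega)^d.
\]
Taking $\psi=w_q[0]$ shows that $\varphi=0$ on $\Gamma_0$. Near a point of $\Gamma_0$, the extension of $\varphi$ by zero is then a weak solution of the constant-coefficient Lam\'e system. By analyticity, $\varphi=0$ in $\Omega\setminus Q$, so $\varphi\in H^1_0(O)^d$. Taking for $\psi$ an extension of $w$ gives $\int_QE_0\tau:e(w)=\int_QE_0e(\varphi):e(w)=0$. This proves the claim.
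\end{proof}

\subsection{Prescribing the optimal design}
For a compact set $A$, write $A_t=\{x:\dist(x,A)\le t\}$.

\begin{theorem}\label{thm:mech}
Let $A\subset\Omega$ be the closure of a nonempty smooth open set, with $\Omega\setminus A$ connected and $|A|<\beta|\Omega|$. There is $\epsilon_0>0$ with the following property. For all $K>1$, $0<\epsilon<\epsilon_0$, $\gamma\ge0$ and $0<\delta<\epsilon$, there are $q_{\rm in},q_{\rm out}\in L^2(\Gamma_0)^d$ such that, for every $p\in[-1,1]$, every minimizer $\chi$ of $\mathcal G$ over $\Ub$ satisfies
\[
\one_A\le\chi\le\one_{A_\delta}\qquad\text{almost everywhere}.
\]
In particular, $\supp\chi^\epsilon$ consists of exactly one island for each component of $A$.
\end{theorem}

\begin{proof}
Choose $\epsilon_0$ so that $A_{4\epsilon_0}\subset\Omega$ and normal coordinates are valid in $A_{4\epsilon_0}\setminus A$. Then $A_\epsilon$ is smooth and $\Omega\setminus A_\epsilon$ is connected. Moving along outer normals shows that
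\begin{equation}\label{eq:reach}
(x+B_\epsilon)\cap(\Omega\setminus A_\epsilon)\ne\emptyset\qquad\text{for every }x\in\overline\Omega\setminus A .
\end{equation}

\emph{Step 1: the load $q_+$.} Fix $g\ne0$ in $L^2(\Gamma_0)^d$. For all $x\in A$, $\chi\in\Ub$ and $p\in[-1,1]$ we have $\Sigma_g(x)>0$. Otherwise $w_g[\chi]$ would be a rigid motion on $x+B_\epsilon$, hence on $\Omega$ by Lemma~\ref{lem:ucp}, and $g$ would vanish. By compactness, $\Sigma_g(x)$ has a positive lower bound over all these $x$, $\chi$ and $p$.

Taking for $q_+$ a large multiple of $g$, we can therefore arrange that
\[
\Psi_+:=\Sigma_{q_+}+\frac\gamma\epsilon(2\chi^\epsilon-\omega)\ge2\quad\text{on }A,\qquad |\Psi_+|\le C\quad\text{on }\Omega,
\]
for all $\chi$ and $p$. The functional $\mathcal G_+=C_{q_+}+\frac\gamma\epsilon P$ has derivative $-\Psi_+$, so
\begin{equation}\label{eq:mono}
\mathcal G_+(\chi)\ge\mathcal G_+(\one_A)\qquad\text{whenever }0\le\chi\le\one_A .
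\end{equation}

\emph{Step 2: the load $q_-$.} Choose disjoint closed balls $D_1,D_2,\dots\subset\Omega\setminus A_\epsilon$ whose union is dense in $\Omega\setminus A_\epsilon$. The complement of $A_\epsilon\cup D_1\cup\dots\cup D_n$ in $\Omega$ is connected. Apply Lemma~\ref{lem:runge} to the field that equals $0$ on $A_\epsilon$ and $nx$ on these balls. This gives loads $q_n$ for which $v_n=w_{q_n}[0]$ satisfies
\begin{equation}\label{eq:vn}
\|e(v_n)\|_{L^2(A_\epsilon)}\le\frac1n,\qquad \|e(v_n)-n\,\mathrm{Id}\|_{L^2(D_1\cup\dots\cup D_n)}\le1 .
\end{equation}
By the variational principle for the compliance,
\[
R_n(\chi):=C_{q_n}(0)-C_{q_n}(\chi)=\min_{z\in H^1_D(\Omega)^d}\int_\Omega\Big(|e(z)|^2+\big(Y_p(\chi^\epsilon)-1\big)|e(v_n+z)|^2\Big),
\]
and the minimum is attained at $z=w_{q_n}[\chi]-v_n$. Taking $z=0$ shows that $R_n(\one_A)\le K/n^2$.

Let $p_n\in[-1,1]$ be arbitrary, and let $\chi_n$ be any minimizer of $\mathcal G$ for $q_-=q_n$ and $p=p_n$. Put $z_n=w_{q_n}[\chi_n]-v_n$. Since $\mathcal G=\mathcal G_++R_n-C_{q_n}(0)$, comparison with $\one_A$ gives
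\begin{equation}\label{eq:zn}
\|e(z_n)\|_{L^2(\Omega)}^2\le R_n(\chi_n)\le\mathcal G_+(\one_A)-\mathcal G_+(\chi_n)+K/n^2\le C .
\end{equation}

\emph{Step 3: no material away from $A$.} Fix $t>0$, and let $X_t=\{x\in\overline\Omega:\dist(x,A)\ge t\}$. By \eqref{eq:reach} and compactness, there is $j$ such that $G_\epsilon*\one_{D_1\cup\dots\cup D_j}$ has a positive lower bound on $X_t$. By \eqref{eq:vn} and \eqref{eq:zn}, the field $e(v_n+z_n)-n\,\mathrm{Id}$ is bounded in $L^2(D_1\cup\dots\cup D_j)$. Hence $\Sigma_{q_n}\to\infty$ uniformly on $X_t$, and $\Psi[\chi_n]<0$ there for large $n$. The multiplier in Lemma~\ref{lem:opt} is nonnegative, so $\chi_n\le\one_{A_t}$ for large $n$. Since $t$ is arbitrary and $|A|<\beta|\Omega|$, the volume constraint is eventually inactive.

\emph{Step 4: full material on $A$.} By Step 3, every weak-$*$ limit point $\chi$ of $(\chi_n)$ satisfies $\chi\le\one_A$. Pass to subsequences along which $\chi_n$ and $p_n$ converge. Then \eqref{eq:mono} and \eqref{eq:zn} show that $e(z_n)\to0$ in $L^2(\Omega)$, and this holds for the whole sequence. Together with \eqref{eq:vn}, it gives $\Sigma_{q_n}\to0$ uniformly on $A$. Thus $\Psi[\chi_n]\ge1$ on $A$ for large $n$. The multiplier is zero, so $\chi_n=1$ on $A$.

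We have shown that $\one_A\le\chi_n\le\one_{A_\delta}$ for large $n$, for every choice of the sequence $(p_n,\chi_n)$. Hence a single $n$ works for all $p$ and all minimizers. Finally, $\supp\chi^\epsilon$ contains $A$, lies in $A_{2\epsilon}$, and is a union of balls that meet $A$. Its components therefore correspond to those of $A$.
\end{proof}

The two loads act on the same set $\Gamma_0$, as the formulation in \cite{GY} permits. The proof gives no bound on their size or oscillation.

\section{Conclusion}\label{sec:conclusion}

For heat transfer with a cooled boundary, attachment of all local minimizers to the boundary is decided by comparing the source contrast with a Clausius--Mossotti factor. The GMIF exponent enters only through the threshold \eqref{eq:Lambda}. The arithmetic mean already attains the best threshold available to any interpolation law, and the harmonic mean has a strictly smaller one. For compliant mechanisms, suitable loads produce any number of islands for all exponents at once. A general explanation of the improvement observed in \cite{GY} must therefore involve more than minimality, such as the descent method, the grid, or the particular boundary conditions.

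Three questions remain open: (i) whether islands of large mass occur below the threshold when part of the boundary is insulated; (ii) what the threshold for global minimizers is when the second entry of \eqref{eq:Lambda} is the smaller one; and (iii) whether Theorem~\ref{thm:mech} holds for input and output loads with disjoint supports.

\begin{thebibliography}{99}

\bibitem{AM} G. Alessandrini and A. Morassi, \emph{Strong unique continuation for the Lam\'e system of elasticity}, Comm. Partial Differential Equations 26 (2001), 1787--1810.

\bibitem{Allaire} G. Allaire, \emph{Shape Optimization by the Homogenization Method}, Springer, 2002.

\bibitem{AB} L. Ambrosio and G. Buttazzo, \emph{An optimal design problem with perimeter penalization}, Calc. Var. Partial Differential Equations 1 (1993), 55--69.

\bibitem{BS} M. P. Bends\o e and O. Sigmund, \emph{Topology Optimization: Theory, Methods and Applications}, Springer, 2003.

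\bibitem{Bourdin} B. Bourdin, \emph{Filters in topology optimization}, Internat. J. Numer. Methods Engrg. 50 (2001), 2143--2158.

\bibitem{Braunbek} W. Braunbek, \emph{Freischwebende K\"orper im elektrischen und magnetischen Feld}, Z. Phys. 112 (1939), 753--763.

\bibitem{Burchard} A. Burchard, \emph{Cases of equality in the Riesz rearrangement inequality}, Ann. of Math. 143 (1996), 499--527.

\bibitem{Chen} H. Chen, P. Dong, D. Wang and X.-P. Wang, \emph{A prediction-correction based iterative convolution-thresholding method for topology optimization of heat transfer problems}, J. Comput. Phys. 511 (2024), 113119.

\bibitem{Earnshaw} S. Earnshaw, \emph{On the nature of the molecular forces which regulate the constitution of the luminiferous ether}, Trans. Cambridge Philos. Soc. 7 (1842), 97--112.

\bibitem{EH} S. Eberle and B. Harrach, \emph{Shape reconstruction in linear elasticity: standard and linearized monotonicity method}, Inverse Problems 37 (2021), 045006.

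\bibitem{Gebauer} B. Gebauer, \emph{Localized potentials in electrical impedance tomography}, Inverse Probl. Imaging 2 (2008), 251--269.

\bibitem{GY} W. Gong and Y. Ye, \emph{A penalty method for non-self-adjoint topology optimization}, arXiv:2603.00962 (2026).

\bibitem{HS} Z. Hashin and S. Shtrikman, \emph{A variational approach to the theory of the effective magnetic permeability of multiphase materials}, J. Appl. Phys. 33 (1962), 3125--3131.

\bibitem{Larsen} C. J. Larsen, \emph{Distance between components in optimal design problems with perimeter penalization}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 28 (1999), 641--649.

\bibitem{Lax} P. D. Lax, \emph{A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations}, Comm. Pure Appl. Math. 9 (1956), 747--766.

\bibitem{Lipton} R. Lipton, \emph{Inequalities for electric and elastic polarization tensors with applications to random composites}, J. Mech. Phys. Solids 41 (1993), 809--833.

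\bibitem{Liu} S. Liu, Q. Li, W. Chen, L. Tong and G. Cheng, \emph{An identification method for enclosed voids restriction in manufacturability design for additive manufacturing structures}, Front. Mech. Eng. 10 (2015), 126--137.

\bibitem{Meyers} N. G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963), 189--206.

\bibitem{RKE} S. J. Rahi, M. Kardar and T. Emig, \emph{Constraints on stable equilibria with fluctuation-induced (Casimir) forces}, Phys. Rev. Lett. 105 (2010), 070404; arXiv:0911.5364.

\end{thebibliography}

\end{document}
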